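# A TRAINING-LOSS FORMULA FOR THE LIMITS OF ACTIVE LEARNING IN CLASSIFICATION OF HIGH-DIMENSIONAL GAUSSIAN MIXTURE DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exact high-dimensional analyses of active learning usually fix a query strategy and a training algorithm. We determine the best error achievable after an *arbitrary* adaptive query strategy. The data are a stream from a Gaussian mixture with unknown covariance in dimension $p$, the label budget is $\alpha p$, and unqueried points are discarded. The optimal error is $Q\big(u\sqrt{R/(1+uR)}\big)$, where $u$ is the signal-to-noise ratio and $pR$ is the training loss of least squares on the queried data. The strategy matters only through this observable number, and a larger training loss is better. The formula holds among equivariant procedures for every mean and covariance, and among all procedures under a conjugate prior. In the equivariant setting, we deduce that uncertainty sampling, with any base classifiers, losses and number of rounds, can beat passive learning if and only if $\alpha>1+1/u$. We also give an explicit optimal classifier and an optimal query strategy. That strategy spends a vanishing fraction of its labels on the most confident points, and it strictly outperforms every form of uncertainty sampling.

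*Index Terms*— Active learning, uncertainty sampling, high-dimensional asymptotics, truncated samples, Bayes risk

## 1. INTRODUCTION

Uncertainty sampling [2] requests the labels of points close to the current decision boundary. It often saves labels, and sometimes does worse than random sampling. A failure can have two causes: the queried points may carry too little information, or the training algorithm may be unable to extract it from a biased sample. The analysis of a single algorithm cannot separate the two.

Mai, Avestimehr, Ortega and Soltanolkotabi [1] studied this instability for Gaussian mixtures when the number of labels is proportional to the dimension. They stated fixed-point equations for the error of repeated empirical risk minimization (ERM), and proposed losses that depend on the time at which a sample was queried. For one round of queries and a one-parameter family of square losses, they found that a gain over the best passive ERM [3] requires more than $(1+1/u)p$ labels. This leaves three questions. Does the threshold belong to that family, or to uncertainty sampling itself? How should adaptively queried samples be combined? And what is the most that any query strategy can gain?

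Later work has mostly analyzed other fixed learners. Selection with an oracle or a separately trained model is treated in [5, 6], failures of margin-based sampling in [7], and two-stage ERM with reuse of data in [8]. Myopic selection rules and numerically optimized schedules for a given online learner are obtained in [9]. Limits that do not depend on the algorithm were predicted by the replica method for the perceptron [10], and optimal label acquisition in fixed dimension is studied in [11]. To our knowledge, no earlier result gives the optimal error after an arbitrary adaptive strategy in the proportional regime with unknown covariance.

We answer the three questions in the model of [1]. Section 3 gives a formula for the optimal error after any strategy, and a classifier that attains it. Section 4 derives the exact threshold for uncertainty sampling and the optimum over all strategies. The proofs, which do not use the equations of [1], are in the Appendix.

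The main difficulty is that the sampling distribution may change after every label, in an arbitrary way. We avoid following this dynamics. Instead we integrate by parts in the posterior along affine flows built from the least-squares residual, and show that the selection terms drop out of the resulting identity. Several ingredients come from earlier work: convexity of the truncated Gaussian likelihood [13], Hermite expansions of selection sets [14], concentration of log-concave posteriors [15], and Wishart integration by parts [16].

## 2. PROBLEM SETUP

As in [1], labelled points follow

$$y\sim\mathrm{Unif}\{-1,1\},\qquad x\sim\mathcal N(y\mu,\Sigma),\tag{1}$$

with $\mu\in\mathbb R^p$ and $\Sigma\succ0$ both unknown. A classifier $h$ has error $\mathrm{Err}(h)=\mathbb P(h(x)\ne y\mid h,\mu,\Sigma)$ on a fresh pair. Let $Q$ be the standard Gaussian tail function. The linear classifier $\mathrm{sign}(w^{\mathsf T}x)$ has error $Q(k(w))$, where

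$$k(w)=\frac{w^{\mathsf T}\mu}{\sqrt{w^{\mathsf T}\Sigma w}},\qquad k(0)=0 .$$

> **Algorithm 1** Selective Sampling
>
> **Input:** label budget $n$, initial size $n_0$, a random seed.
>
> **For** $i=1,\dots,n$:
> 1. Choose a measurable $\pi_i:\mathbb R^p\times\{\pm1\}\to[0,1]$ from the seed and $(x_j,y_j)_{j<i}$, with $\pi_i\equiv1$ if $i\le n_0$.
> 2. Draw fresh pairs from (1), accepting each with probability $\pi_i(x,y)$, until one is accepted. Call it $(x_i,y_i)$. Keep no record of the rejected pairs or of their number.
>
> **Output:** a classifier computed from the seed and $(x_i,y_i)_{i\le n}$.

We call $(\pi_i)$ the *strategy* and the last step the *learner*. In active learning $\pi_i$ does not depend on $y$. Allowing this dependence also covers the pruning of labelled streams.

A strategy is *confidence-based* if $\pi_i(x,y)=g_i(w_i^{\mathsf T}x)$, where $g_i$ and $w_i\neq0$ may depend on the past. It is an *uncertainty strategy* if each $g_i$ is also even and nonincreasing on $[0,\infty)$.

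**Assumption 1** (High-dimensional asymptotics). *As $p\to\infty$, $n/p\to\alpha\in(0,\infty)$ and $n_0/p\to\alpha_0$. With probability tending to one, the strategy examines at most $H_p$ stream points, where $\log H_p=p^{o(1)}$.*

Every stream of polynomial length is allowed. We fix $u>0$ and express ignorance of $(\mu,\Sigma)$ in either of two ways.

**(E) Equivariant setting.** The pair $(\mu,\Sigma)$ is arbitrary subject to $\mu^{\mathsf T}\Sigma^{-1}\mu=u$, and $\alpha_0>1$. Strategies and learners are equivariant: multiplying all feature vectors by an invertible matrix changes neither the acceptance probabilities nor the predictions. This includes Algorithm 1 of [1] with any adaptive loss for which its minimizers are unique. We set $\Psi=0$ and $\nu=0$.

**(B) Bayesian setting.** Strategies and learners are unrestricted, and $\alpha_0\ge0$. The parameters follow the conjugate prior $\Sigma^{-1}\sim\mathrm{Wishart}(\nu,\Psi^{-1})$ and $\mu\mid\Sigma\sim\mathcal N(0,u\Sigma/p)$, where $\Psi\succ0$ and $\nu/p\to\kappa\in(1,\infty)$.

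## 3. MAIN RESULTS

### 3.1. The Training Loss

Write $v_i=y_ix_i$ and define

$$A_i=\Psi+\sum_{j\le i}v_jv_j^{\mathsf T},\qquad M_i=\sum_{j\le i}v_j,\qquad \beta_i=A_i^{-1}M_i .$$

Thus $\beta_i$ is the least-squares fit, with no correction for selection. Its training loss is

$$S_i=\min_w\Big\{\sum_{j\le i}(1-w^{\mathsf T}v_j)^2+w^{\mathsf T}\Psi w\Big\}=i-\beta_i^{\mathsf T}M_i .$$

We drop the index when $i=n$, and set

$$R=S_n/p\in[0,n/p],\qquad \theta(R)=\frac{u^2R}{1+uR}.\tag{2}$$

**Proposition 1** (Growth of the Training Loss). *In setting (E), under Assumption 1,*

$$R=\frac{\alpha_0-1}{1+u}+\frac1p\sum_{i>n_0}\Big(1-\frac pi\Big)\big(1-y_i\beta_{i-1}^{\mathsf T}x_i\big)^2+o_P(1).\tag{3}$$

### 3.2. Optimal Performance

**Theorem 1** (Optimal Error after Any Strategy). *In either setting, take any strategy satisfying Assumption 1.*

*(i) The classifier $h$ returned by any learner, linear or not, satisfies*

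$$\mathrm{Err}(h)\ge Q\big(\sqrt{\theta(R)}\big)-o_P(1).$$

*(ii) Some learner returns a linear classifier with error $Q\big(\sqrt{\theta(R)}\big)+o_P(1)$.*

The functions $\pi_i$ need no regularity, and $R$ need not converge. Since $\theta$ is increasing, one strategy is better than another exactly when least squares fits its data *worse*. By (3), the worth of a label is the squared error of the current least-squares prediction for it, discounted by $1-p/i$.

### 3.3. Optimal Classifier

For a confidence-based strategy, let $a_i(m,s)=\mathbb E\,g_i\big(y(m+\sqrt s Z)\big)$, with $Z$ standard Gaussian and $y$ an independent uniform sign. Define

$$c_i=(1-\beta^{\mathsf T}\mu)\,\partial_m\log a_i-2\,(w_i^{\mathsf T}\Sigma\beta)\,\partial_s\log a_i ,\tag{4}$$

with derivatives taken at $(m,s)=(w_i^{\mathsf T}\mu,\,w_i^{\mathsf T}\Sigma w_i)$. Let $\tilde c_i$ be the same expression with $(\mu,\Sigma)$ replaced by the sample mean and covariance of $yx$ over $\lceil\sqrt p\rceil$ further random pairs. These extra labels do not change $\alpha$.

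**Theorem 2** (Explicit Optimal Classifier). *In setting (E), for any confidence-based strategy satisfying Assumption 1, the vector*

$$w^\circ=(n-p)\beta-\sum_{i>n_0}\tilde c_i\,w_i\tag{5}$$

*has error $Q\big(\sqrt{\theta(R)}\big)+o_P(1)$.*

The optimal treatment of queried samples is therefore plain least squares, followed by a correction along the past query directions. It does not require knowledge of $u$. It also explains the one-round losses of [1]. As the query width tends to zero, their minimizers become $\lambda\beta+(1-\lambda)\beta_{n_0}$, and these span the plane that contains (5).

## 4. CONSEQUENCES

For passive sampling in setting (E), Proposition 1 gives

$$R_{\rm ps}=\frac{\alpha-1}{1+u},\qquad \theta(R_{\rm ps})=\frac{(\alpha-1)u^2}{\alpha u+1}=\theta_{\rm ps},$$

which is the benchmark of [1, 3].

### 4.1. Choice of the Initial Sample Size

**Corollary 1** (Sequential Uncertainty Sampling). *In setting (E), for $i>n_0$ accept $x$ when $|\beta_{i-1}^{\mathsf T}x|\le1/p$. This strategy satisfies Assumption 1, and with $\alpha_c=1+1/u$,*

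$$R\ \to\ R_{\rm ps}+\frac{\alpha-\alpha_0}{\alpha_c}-\log\frac{\alpha}{\alpha_0}\quad\text{in probability.}\tag{6}$$

For $\alpha>\alpha_0$, this strategy beats passive sampling exactly when the logarithmic mean of $\alpha_0$ and $\alpha$ exceeds $\alpha_c$. When that mean is below $\alpha_c$, the queried data are less informative than random data, and no choice of loss can repair this.

For every $\alpha>\alpha_c$, the best initial size is $\alpha_0=\alpha_c$. The resulting gain in $R$ is $\alpha/\alpha_c-1-\log(\alpha/\alpha_c)>0$.

### 4.2. Condition on the Label Budget

**Theorem 3** (Threshold of Uncertainty Sampling). *Consider setting (E), under Assumption 1.*

*(i) If $\alpha\le1+1/u$, every uncertainty strategy, followed by any learner, has error at least $Q(\sqrt{\theta_{\rm ps}})-o_P(1)$.*

*(ii) If $\alpha>1+1/u$, the strategy of Corollary 1 with $\alpha_0=1+1/u$, followed by (5), has limiting error strictly below $Q(\sqrt{\theta_{\rm ps}})$.*

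*(iii) For every $\alpha>1$, every uncertainty strategy satisfies*

$$R\le\alpha\Big(1+\frac{2u}{1+\alpha u(1+u)}\Big)^{-2}+o_P(1).$$

The threshold found in [1] for one round and one family of losses is thus a limit of uncertainty sampling itself.

### 4.3. Optimal Query Strategy

**Theorem 4** (Optimum over All Strategies). *In either setting, under Assumption 1, every strategy and learner have error at least*

$$Q\Big(\sqrt{\alpha u^2/(1+\alpha u)}\Big)-o_P(1).\tag{7}$$

*Let $K=(\log p)^{1/4}$ and $n_0=n-\lfloor p/K\rfloor$. For $i>n_0$, accept $x$ when*

$$|\beta_{i-1}^{\mathsf T}x|\ge K\sqrt{\beta_{i-1}^{\mathsf T}A_{n_0}\beta_{i-1}/p}.$$

*This strategy examines $p^{1+o(1)}$ points with probability tending to one, and $R\to\alpha$ in probability. It therefore attains (7).*

The value (7) is the error of a passive learner that is told $\Sigma$ and returns $\Sigma^{-1}M$. In this model, selection can remove the entire cost of not knowing the covariance, and it can gain nothing more. By Theorem 3(iii), uncertainty sampling always falls short of this value. Benefits of easy examples were observed for particular learners in [5, 6, 12]. Here they hold for the optimal learner at every budget.

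In setting (E), passive learning matches (7) with $(1+(1+u)\alpha)p$ labels. The largest possible saving is thus the factor $1+u+1/\alpha$, which grows only logarithmically in the inverse of the oracle error $Q(\sqrt u)$. The saving found in [4] is inversely proportional to the error, but it is measured against passive logistic regression.

## 5. CONCLUSION

For high-dimensional Gaussian mixtures with unknown covariance, the least-squares training loss determines how useful an adaptively selected sample is. This gives the optimal learner, the optimal strategy, and the exact budget above which uncertainty sampling can help.

The results rely on Gaussian classes and, as in [1], on discarding unqueried points. Above the threshold, the best value of $R$ among uncertainty strategies lies between (6) and the bound of Theorem 3(iii). We have not determined it.

## APPENDIX: PROOFS

Write

$$\eta=(\mu,\Sigma),\quad \Omega=\Sigma^{-1},\quad b=\Omega\mu,\quad U=\mu^{\mathsf T}b,\quad \Lambda=p/u,\quad N=n+\nu,\quad \rho=R+1/u .$$

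Then $\theta(R)=u-1/\rho$. The symbol $|\cdot|$ is the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ is the operator norm. Constants $c,C>0$ do not depend on $p$.

We write $X\prec r$ if $\|X\|_{L^q}\le p^{o(1)}r$ for every fixed $q$. This relation is preserved by products and conditional expectations.

We call $X$ *negligible* if $\mathbb E|X|\le p^{-c}$ for some $c>0$ and all large $p$. We write $X\approx Y$ if $X-Y$ is negligible, and $X\lesssim Y$ if $(X-Y)_+$ is. All negligible variables below are also $\prec1$. By Hölder's inequality, they remain negligible when multiplied by a variable $\prec1$.

### A.1. Reductions

**A floor on the acceptance probability.** Let $\delta=1/(p^4H_p)$ and $L=\log(1/\delta)$, so that $L\to\infty$ and $L=p^{o(1)}$. Replace $\pi_i$ by $\delta+(1-\delta)\pi_i$. Run on the same stream, the two strategies produce the same data except with probability $\delta H_p+o(1)\to0$. The replacement preserves equivariance and both classes of strategies defined in Section 2. We therefore assume $\pi_i\ge\delta$ unless stated otherwise.

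Put $\bar\pi_i(v)=\frac12(\pi_i(v,1)+\pi_i(-v,-1))$ and $a_i(\eta)=\mathbb E_{v\sim\mathcal N(\mu,\Sigma)}\bar\pi_i(v)$. Given $\eta$ and the past, $v_i$ has density $\bar\pi_i/a_i(\eta)$ with respect to $\mathcal N(\mu,\Sigma)$. We write $\mathbb E_i$ for this conditional expectation. Given $\eta$, the whole sample has density at most $e^{nL}$ with respect to a passive sample.

**Lemma 1.** *Let $z$ be standard Gaussian and let $\pi$ take values in $[\delta,1]$.*

*(i) For a polynomial $P$ of degree at most $d$ and $q\ge1$,*

$$\big(\mathbb E[\pi(z)|P(z)|^q]/\mathbb E\pi(z)\big)^{1/q}\le C_{d,q}L^{d/2}\|P\|_{L^2}.$$

*(ii) For $a(\eta)=\mathbb E\pi(\mu+\Sigma^{1/2}z)$, the gradient and Hessian of $\log a$ in $(\mu,\Sigma)$ have Euclidean norm at most $CL^2(1+\|\Omega\|)^2$. For any $[0,1]$-valued $\pi$, those of $a$ itself have norm at most $C(1+\|\Omega\|)^2$.*

*Proof.* Hölder's inequality gives $\mathbb E[\pi|P|^q]\le(\mathbb E\pi)^{1-1/L}\|P\|_{L^{qL}}^q$, and $(\mathbb E\pi)^{-1/L}\le e$. Gaussian hypercontractivity [19] states that $\|P\|_{L^r}\le(r-1)^{d/2}\|P\|_{L^2}$ for $r\ge2$. This proves (i).

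For (ii), we have $\nabla_\mu^da=(\Omega^{1/2})^{\otimes d}\,\mathbb E[\pi(\mu+\Sigma^{1/2}z)\mathrm{He}_d(z)]$, where $\mathrm{He}_d$ is the Hermite tensor. The inner product of $\mathrm{He}_d$ with a unit tensor has $L^2$ norm at most $\sqrt{d!}$. Hence $|\nabla_\mu^da|\le\sqrt{d!}\,\|\Omega\|^{d/2}$ always, and $|\nabla_\mu^da|\le C_d(L\|\Omega\|)^{d/2}a$ by (i) when $\pi\ge\delta$. The heat equation $\nabla_\Sigma a=\frac12\nabla_\mu^2a$ reduces the derivatives in question to $d\le4$. ∎

**The posterior.** The measure $\mathsf m(d\eta)=(\det\Sigma)^{-(p+2)/2}d\mu\,d\Sigma$ is invariant under invertible affine maps of $\mathbb R^p$. In setting (B), Bayes' rule gives a posterior density $\varrho$ with respect to $\mathsf m$ satisfying

$$\log\varrho=\frac N2\log\det\Omega-\frac12\operatorname{tr}(A\Omega)+M^{\mathsf T}b-\frac{n+\Lambda}2U-\sum_{i>n_0}\log a_i(\eta)+\text{const}.\tag{8}$$

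Here the functions $\bar\pi_i$ are fixed by the data.

For setting (E) we use an *auxiliary experiment*. Take $\Sigma=I$ and $\mu\sim\mathcal N(0,I/\Lambda)$, and let $V=[v_1,\dots,v_p]$. Reveal only the seed and the normalized pairs $(V^{-1}x_i,y_i)$. Equivariant learners correspond exactly to arbitrary learners on these normalized data, for which the parameter is $\mu'=V^{-1}\mu$ and $\Omega'=V^{\mathsf T}V$.

The rows of $V$ are independent $\mathcal N(0,I+\mathbf 1\mathbf 1^{\mathsf T}/\Lambda)$ vectors, and $\mu\mid V\sim\mathcal N\big(V\mathbf 1/(p+\Lambda),I/(p+\Lambda)\big)$. Therefore

$$\Omega'\sim\mathrm{Wishart}\Big(p,\Big(I-\frac{\mathbf 1\mathbf 1^{\mathsf T}}{p+\Lambda}\Big)^{-1}\Big),\qquad \mu'\mid\Omega'\sim\mathcal N\Big(\frac{\mathbf 1}{p+\Lambda},\frac{\Omega'^{-1}}{p+\Lambda}\Big).$$

This is (8) for the $p$ passive observations $e_1,\dots,e_p$. By equivariance, the later normalized samples are generated by the same strategy under the parameter $(\mu',\Omega'^{-1})$. So (8) is again the exact posterior, and we drop the primes.

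In both experiments $U\sim u\chi^2_p/p$, so $U-u\prec p^{-1/2}$. The relations $\prec$, $\approx$ and $\lesssim$ refer to these two experiments unless stated otherwise.

**Lemma 2.** *Let $P_s$ be the law of the data when $(\mu,\Sigma)=(se_1,I)$. Suppose an event invariant under linear changes of coordinates has probability at most $p^{-c}$ in the auxiliary experiment. Then for some $s=s_p\to\sqrt u$, its probability under $P_s$ tends to zero and $\mathrm{TV}(P_s,P_{\sqrt u})\to0$.*

*Proof.* Given the past, the $i$-th pair follows an exponential family in $s$. Its sufficient statistic $e_1^{\mathsf T}v_i$ has variance at most $CL$ by Lemma 1(i). The chain rule gives $\mathrm{KL}(P_s\|P_{s'})\le CnL(s-s')^2$. This tends to zero when $s'=\sqrt u$ and $|s-\sqrt u|\le1/(L\sqrt p)$.

In the auxiliary experiment, $|\mu|$ lies in this window with probability at least $c/L$. Given $|\mu|=s$, invariant events have their $P_s$ probability. Averaging over the window gives the required $s$. ∎

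The error of a given classifier changes by at most $|s-\sqrt u|$ between the two parameters. Also, every $(\mu,\Sigma)$ of setting (E) is a linear image of $(\sqrt ue_1,I)$. Negligible bounds on errors and on invariant functions of the data and $\Sigma$ therefore become $o_P(1)$ bounds in setting (E).

### A.2. Posterior Concentration

Let $\langle\cdot\rangle$ denote posterior expectation, and put

$$\bar\mu=\langle\mu\rangle,\quad\bar\Sigma=\langle\Sigma\rangle,\quad\bar b=\langle b\rangle,\quad \hat w=\bar\Sigma^{-1}\bar\mu,\quad\hat\theta=\bar\mu^{\mathsf T}\hat w .$$

The form of (8) is preserved by linear changes of coordinates. In all posterior computations we choose coordinates, after seeing the data, in which $A=pI$.

**Lemma 3.** *In these coordinates, $\|\Sigma\|$, $\|\Omega\|$, $\|\bar\Sigma^{-1}\|$, $|\mu|$, $|b|$, $|\beta|$ and $|\hat w|$ are all $\prec1$. Moreover $\operatorname{tr}\Omega/p\approx N/p$.*

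*Proof.* The eigenvalues of $\Omega$ in these coordinates are those of $\Omega^{1/2}A\Omega^{1/2}/p$ in the original ones, which we now bound.

Let $Z$ have columns $\Omega^{1/2}(v_i-\mu)$. The density bound and Gaussian concentration give $\mathbb P(\|Z\|>\sqrt n+\sqrt p+t)\le e^{nL-t^2/2}$, so $\|Z\|^2\prec p$. In setting (B), $\Omega^{1/2}\Psi\Omega^{1/2}$ has the spectrum of a $\mathrm{Wishart}(\nu,I)$ matrix. With $U\prec1$, these facts bound the largest eigenvalue.

For the smallest eigenvalue, use $A\succeq\Psi$ in (B). In (E), $A$ dominates the centered scatter matrix of the first $n_0$ samples, which is $\mathrm{Wishart}(n_0-1,\Sigma)$. A $p\times j$ standard Gaussian matrix with $j\ge p\ge2$ satisfies [20]

$$\mathbb P(\sigma_{\min}\le t)\le\Big(\frac{et\sqrt j}{j-p+1}\Big)^{j-p+1}.$$

In both cases $j\ge(1+c)p$, so every fixed negative moment of $\sigma_{\min}/\sqrt p$ is bounded.

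The other norm bounds follow from $U\prec1$, $\bar\Sigma^{-1}\preceq\langle\Omega\rangle$ and $\beta^{\mathsf T}A\beta\le n$. Finally, $p\operatorname{tr}\Omega=\operatorname{tr}(\Psi\Omega)+\sum_iv_i^{\mathsf T}\Omega v_i$. The first term is $\chi^2_{\nu p}$, and $v_i^{\mathsf T}\Omega v_i-p\prec\sqrt p$ by Lemma 1(i). ∎

**Lemma 4.** *For a smooth, square-integrable, vector-valued function $F$ of $(\mu,\Sigma)$,*

$$\big\langle|F-\langle F\rangle|^2\big\rangle\le\frac Cp\big\langle(1+\|\Sigma\|)^2|\nabla F|^2\big\rangle .$$

*Proof.* In the variables $(b,\Omega)$, the following functions are convex:

$$\phi_1=-\tfrac12\log\det\Omega,\qquad \phi_2=\tfrac12b^{\mathsf T}\Omega^{-1}b,\qquad \psi_i=\log\int\bar\pi_i(v)e^{b^{\mathsf T}v-v^{\mathsf T}\Omega v/2}dv .$$

We have $\log a_i=\psi_i-\phi_1-\phi_2+\text{const}$ and $\mathsf m=e^{(p+2)\phi_1}db\,d\Omega$. The posterior is therefore $e^{-W}db\,d\Omega$, with

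$$W=(n_0+\nu-p-2)\phi_1+(n_0+\Lambda)\phi_2+\sum_{i>n_0}\psi_i+\text{affine}.$$

Hence $\nabla^2W\succeq cp\,\nabla^2(\phi_1+\phi_2)$. The Brascamp–Lieb inequality [17, 18] states that, for $W$ smooth with positive definite Hessian on a convex domain,

$$\operatorname{Var}f\le\langle\nabla f^{\mathsf T}(\nabla^2W)^{-1}\nabla f\rangle .$$

Now $\nabla^2(\phi_1+\phi_2)$ is the Fisher metric of the Gaussian family. In the variables $(\mu,\Sigma)$, its dual quadratic form is $\nabla_\mu f^{\mathsf T}\Sigma\nabla_\mu f+2\operatorname{tr}[(\Sigma\nabla_\Sigma f)^2]$. Summing over the coordinates of $F$ proves the lemma. ∎

### A.3. Integration by Parts

The vector field $v\mapsto e_j(1-\beta^{\mathsf T}v)$ generates a one-parameter group of affine maps. Let $D_j$ be the derivative along the induced flow on $\eta$. Then

$$D_j\mu=(1-\beta^{\mathsf T}\mu)e_j,\qquad D_j\Sigma=-e_j\beta^{\mathsf T}\Sigma-\Sigma\beta e_j^{\mathsf T}.$$

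It follows that

$$D_j\Omega=\Omega e_j\beta^{\mathsf T}+\beta e_j^{\mathsf T}\Omega,\quad D_jb=\Omega e_j+(e_j^{\mathsf T}b)\beta,\quad D_jU=2e_j^{\mathsf T}b,\quad D_j\log\det\Omega=2e_j^{\mathsf T}\beta .$$

Write $D=(D_1,\dots,D_p)^{\mathsf T}$ and $\Gamma=p^{-1}\sum_{i>n_0}D\log a_i$. Differentiate (8), using $A\beta=M$ and $n-M^{\mathsf T}\beta=pR$. This gives

$$D\log\varrho=N\beta-p\rho\,b-p\Gamma .$$

The flows preserve $\mathsf m$. With $\operatorname{div}f=\sum_jD_jf_j$, we obtain

$$\frac1p\langle\operatorname{div}f\rangle=\Big\langle f^{\mathsf T}\Big(\rho b-\frac Np\beta+\Gamma\Big)\Big\rangle\tag{9}$$

for every $f$ polynomial in $(\mu,\Sigma,\Omega)$. All terms are integrable by Lemmas 1 and 3. There is no boundary term because the flows are complete.

The strategy enters (9) only through $\Gamma$, which is nearly constant under the posterior. Indeed,

$$D\log a_i=(1-\beta^{\mathsf T}\mu)\nabla_\mu\log a_i-2(\nabla_\Sigma\log a_i)\Sigma\beta .\tag{10}$$

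By Lemmas 1(ii) and 3, this vector and its Jacobian have Euclidean norm $\prec1$, uniformly in $i$. No factor of the dimension arises from differentiating the explicit $\Sigma$, because the linear map $X\mapsto GX\beta$ has Euclidean norm at most $|G||\beta|$. Lemma 4 now gives

$$\big\langle|\Gamma-\langle\Gamma\rangle|^2\big\rangle\prec1/p .\tag{11}$$

**Lemma 5.** *For every strategy,*

$$\hat\theta\approx\theta(R),\qquad \big\langle|b-\bar b|^2\big\rangle\approx\frac N{p\rho},\qquad \Big|\rho\hat w-\frac{N-p}p\beta+\Gamma\Big|\approx0 .$$

*Proof.* Suppose $\langle f\rangle=0$ and $|f|\prec1$. Then $\langle f^{\mathsf T}\Gamma\rangle\prec p^{-1/2}$ by (11) and Cauchy–Schwarz. So (9) becomes $\rho\langle f^{\mathsf T}b\rangle\approx\langle\operatorname{div}f\rangle/p$. For a fixed vector $w$, we have

$$\operatorname{div}\mu=p(1-\beta^{\mathsf T}\mu),\qquad\operatorname{div}(\Sigma w)=-(p+1)\beta^{\mathsf T}\Sigma w,\qquad\operatorname{div}b=\operatorname{tr}\Omega+\beta^{\mathsf T}b .$$

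First take $f=\mu-\Sigma\hat w$, which has mean zero. Then $\langle\operatorname{div}f\rangle=p+\beta^{\mathsf T}\bar\mu$ and $\langle f^{\mathsf T}b\rangle=\langle U\rangle-\hat\theta$. Hence $\rho(u-\hat\theta)\approx1$, which is the first claim.

The choice $f=b-\bar b$, together with Lemma 3, gives the second claim.

Finally, applying (9) to $f=\Sigma w$ for all fixed $w$ gives

$$\rho\bar\mu=\frac{N-p-1}p\bar\Sigma\beta-\langle\Sigma\Gamma\rangle .$$

Multiply by $\bar\Sigma^{-1}$. By (11), $\bar\Sigma^{-1}\langle\Sigma\Gamma\rangle$ is at negligible distance from $\langle\Gamma\rangle$, and so is $\Gamma$ at the true parameter. This proves the third claim. ∎

### A.4. Proof of Theorem 1

Let $w\ne0$ be any function of the data, scaled so that $w^{\mathsf T}\bar\Sigma w=1$. Then $|w|\prec1$, and Lemma 4 gives $w^{\mathsf T}\mu\approx w^{\mathsf T}\bar\mu$ and $w^{\mathsf T}\Sigma w\approx1$. Since $|k(w)-w^{\mathsf T}\mu|\le\sqrt U\,|1-w^{\mathsf T}\Sigma w|$, we get $k(w)\approx w^{\mathsf T}\bar\mu$.

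By Cauchy–Schwarz, $|w^{\mathsf T}\bar\mu|\le\sqrt{\hat\theta}$, with equality in the direction of $\hat w$. Lemma 5 therefore gives, uniformly in the choice of $w$,

$$k(w)^2\lesssim\theta(R),\qquad k(\hat w)\approx\sqrt{\theta(R)},\qquad \hat w^{\mathsf T}\Sigma\hat w\approx\theta(R).\tag{12}$$

This proves (ii).

For (i), let $h$ be any classifier computed from the data, and let $\mathcal E(\mu,\Sigma)$ be its error under $(\mu,\Sigma)$. This is a Gaussian average of a $[0,1]$-valued function. Lemmas 1(ii) and 4 give $\mathcal E\approx\langle\mathcal E\rangle$.

Put $d=\mu-\Sigma\hat w$ and $F_t(\eta)=(\nabla_\mu\mathcal E)(\Sigma\hat w+td,\Sigma)$ for $t\in[0,1]$. The linear map $\eta\mapsto(\Sigma\hat w+td,\Sigma)$ has operator norm $\prec1$, so $|\nabla F_t|\prec1$ uniformly in $t$. Since $\langle d\rangle=0$, Lemma 4 gives

$$\langle\mathcal E(\mu,\Sigma)\rangle-\langle\mathcal E(\Sigma\hat w,\Sigma)\rangle=\int_0^1\big\langle d^{\mathsf T}(F_t-\langle F_t\rangle)\big\rangle dt\prec p^{-1/2}.$$

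Under the parameter $(\Sigma\hat w,\Sigma)$, no classifier has error below $Q(\sqrt{\hat w^{\mathsf T}\Sigma\hat w})$. The function $s\mapsto Q(\sqrt s)$ is convex, so

$$\langle\mathcal E(\Sigma\hat w,\Sigma)\rangle\ge Q\big(\sqrt{\hat\theta}\big)\approx Q\big(\sqrt{\theta(R)}\big).$$

This proves (i). Lemma 2 transfers both parts to setting (E). ∎

### A.5. Proofs of Proposition 1 and Corollary 1

Here we work directly with $\Sigma=I$ and $|\mu|^2=u$.

Let $\bar v$ and $W_0$ be the mean and centered scatter matrix of the initial sample. Then $S_{n_0}=n_0/(1+n_0\bar v^{\mathsf T}W_0^{-1}\bar v)$. Hotelling's statistic $n_0\bar v^{\mathsf T}W_0^{-1}\bar v$ is distributed as $\chi_p^2(n_0u)/\chi^2_{n_0-p}$, so it converges to $(1+\alpha_0u)/(\alpha_0-1)$. Hence $S_{n_0}/p\to(\alpha_0-1)/(1+u)$.

The recursive least-squares identity is

$$S_i-S_{i-1}=\frac{(1-\beta_{i-1}^{\mathsf T}v_i)^2}{1+v_i^{\mathsf T}A_{i-1}^{-1}v_i}.\tag{13}$$

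Since $R$ is bounded, it suffices to show that $v_i^{\mathsf T}A_{i-1}^{-1}v_i=p/(i-p)+o_P(1)$ uniformly in $i>n_0$.

Fix $c$ such that $A_{n_0}\succeq cpI$ with probability tending to one, and work on this event. By Lemma 1(i), every fixed $L^q$ norm of $v_i^{\mathsf T}A_{i-1}^{-1}v_i-\operatorname{tr}A_{i-1}^{-1}$ is at most $p^{-1/2+o(1)}$. A union bound shows that these differences vanish uniformly.

On the same event, $\operatorname{tr}A_j^{-1}$ equals

$$T_j=p^{-1}\sum_l\min(p/\sigma_l^2,\,1/c),$$

where $\sigma_l$ are the singular values of $[v_1,\dots,v_j]$. As in [21], $T_j$ is $C/p$-Lipschitz in the entries of this matrix. Under passive sampling it is therefore within $p^{-1/4}$ of its mean, except with probability $2e^{-c'p^{3/2}}$. By the Marchenko–Pastur law, which the rank-one mean does not affect, that mean is $p/(j-p)+o(1)$ uniformly in $n_0\le j\le n$. Selection multiplies the exceptional probability by at most $e^{nL}=e^{p^{1+o(1)}}$. A union bound over $j$ proves (3).

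For Corollary 1, use the strategy without the floor. On the same event, $|\beta_{i-1}|^2\le n/(cp)$. Each acceptance probability is then at least $c''/p$, so Assumption 1 holds with $H_p=p^3$. Every squared residual in (3) equals $1+O(1/p)$. Thus

$$R\to\frac{\alpha_0-1}{1+u}+\int_{\alpha_0}^\alpha(1-1/a)\,da,$$

which is (6). ∎

### A.6. Proof of Theorem 2

First define (4) and (5) with the floored strategy, and work in the auxiliary experiment. By (10), $D\log a_i=c_iw_i$. Rescaling $w_i$ together with $g_i$ changes neither $c_iw_i$ nor $\tilde c_iw_i$, so assume $w_i^{\mathsf T}\Sigma w_i=1$.

Given $\eta$, the extra sample is independent of $\beta$ and of all $w_i$. It estimates each of $\beta^{\mathsf T}\mu$, $w_i^{\mathsf T}\mu$, $w_i^{\mathsf T}\Sigma w_i$ and $w_i^{\mathsf T}\Sigma\beta$ with error $\prec p^{-1/4}$. All these errors are thus below $p^{-1/5}$, except with probability $O(1/p)$.

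By Lemma 1(ii) in dimension one, the first two derivatives of $\log a_i(m,s)$ are $O(L^2)$ on $s\ge1/2$. Hence $\max_i|\tilde c_i-c_i|\le p^{-1/6}$, except with probability $O(1/p)$. Lemmas 5 and 2 now give, in setting (E),

$$\big|\Sigma^{1/2}(w^\circ/p-\rho\hat w)\big|=o_P(1).$$

By Proposition 1, $\theta(R)$ is bounded away from zero with probability tending to one. Together with (12), this gives $k(w^\circ)=\sqrt{\theta(R)}+o_P(1)$.

It remains to remove the floor from (4). If an original acceptance probability is below $1/(p^2H_p)=p^2\delta$, that step ends within $H_p$ draws with probability at most $p^{-2}$. By Assumption 1 and a union bound, all acceptance probabilities are at least $p^2\delta$ with probability tending to one.

By the derivative bound, the floored $a_i$ are then at least $p^2\delta/2$ at the estimated points. Removing the floor multiplies $\tilde c_i$ by $a_i/(a_i-\delta)=1+O(p^{-2})$, which does not affect the conclusion. ∎

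### A.7. Proof of Theorem 3

Part (ii) follows from Corollary 1 and Theorem 2. For (i) and (iii), we bound $R$ by the training loss of the vector $t\bar b$, for $0\le t\le2+1/u$. Put

$$\Delta=1/\rho=u-\theta(R),\qquad f_t(x)=(1-tx)^2+t^2x .$$

**Step 1: one query.** Let $k=k(w_i)$. We claim that

$$\mathbb E_i(1-tb^{\mathsf T}v_i)^2\le\max\{f_t(U),f_t(U-k^2)\}.\tag{14}$$

We may assume $k\ge0$ and $w_i^{\mathsf T}\Sigma w_i=1$. Before selection, $\xi=w_i^{\mathsf T}v\sim\mathcal N(k,1)$ and $b^{\mathsf T}v=k\xi+\zeta$. Here $\zeta\sim\mathcal N(U',U')$ is independent of $\xi$, with $U'=U-k^2$. Selection acts only on $|\xi|$, so the left side of (14) equals

$$f_t(U')-2tk(1-tU')\,\mathbb E_i\xi+t^2k^2\,\mathbb E_i\xi^2.\tag{15}$$

This proves the claim when $k=0$.

For $k>0$, we have $\mathbb E[\xi\mid|\xi|=s]=s\tanh(ks)$. This function increases in $s$ while $g_i$ is nonincreasing. Chebyshev's association inequality gives $\mathbb E_i\xi=\lambda k$ for some $\lambda\in[0,1]$.

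Next, $\tanh(ks)/s$ decreases in $s$. The same inequality, under the law of $|\xi|$ weighted by $\xi^2$, gives $\mathbb E_i\xi/\mathbb E_i\xi^2\ge k/(1+k^2)$. Hence $\mathbb E_i\xi^2\le\lambda(1+k^2)$.

Without selection, (15) equals $f_t(U)$. So (15) is at most $(1-\lambda)f_t(U')+\lambda f_t(U)$, which proves (14).

**Step 2: an inequality for $R$.** By (12), $U-k(w_i)^2$ is at negligible distance from $[\Delta,u]$, uniformly in $i$. Since $f_t$ is convex, the right side of (14) is $\lesssim\max\{f_t(u),f_t(\Delta)\}$. For the first $p$ samples, which are passive, the left side equals $f_t(U)$.

For $j=1,2$, the martingale $\sum_i\big[(b^{\mathsf T}v_i)^j-\mathbb E_i(b^{\mathsf T}v_i)^j\big]$ has $L^2$ norm at most $p^{1/2+o(1)}$, by Lemma 1(i). Hence, with one negligible error for all $t$,

$$\frac1p\sum_i(1-tb^{\mathsf T}v_i)^2\lesssim f_t(u)+\Big(\frac np-1\Big)\max\{f_t(u),f_t(\Delta)\}.$$

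The right side is a function of the data, so the bound also holds for the posterior mean of the left side. Moreover, since $A=pI$,

$$R\le\frac1p\sum_i(1-t\bar b^{\mathsf T}v_i)^2=\Big\langle\frac1p\sum_i(1-tb^{\mathsf T}v_i)^2\Big\rangle-t^2\big\langle|b-\bar b|^2\big\rangle .$$

By Lemma 5, the last term is $\approx t^2\Delta\,n/p$. Applying Lemma 2, we obtain in setting (E), up to $o_P(1)$ uniformly in $t$,

$$R\le G_1+(\alpha-1)\max(G_1,G_2),\tag{16}$$

where

$$G_1=(1-tu)^2+t^2\theta(R),\qquad G_2=(1-t\Delta)^2.$$

**Step 3: solving the inequality.** By Proposition 1, $R$ stays away from zero. By compactness, it suffices to study the numbers $R\in(0,\alpha]$ that satisfy (16) exactly for all $t\in[0,2+1/u]$. Put $z=u(1+u)R$. We use three values of $t$.

*(a) Suppose $z\le1$.* Let $\alpha'=1+(1+u)R$ and $t=1/(\alpha'\Delta)$. Then $1-tu=R/\alpha'$. Using $\theta(R)=uR\Delta$, we find

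$$G_1=R/\alpha',\qquad G_2=\big((1+u)R/\alpha'\big)^2 .$$

The condition $z\le1$ is equivalent to $G_2\le G_1$. So (16) gives $\alpha\ge\alpha'$, that is, $R\le R_{\rm ps}$.

*(b) For any $z$,* take $t=2/(1+u+\Delta)$. Then $G_1=G_2=\big((1+z)/(1+z+2u)\big)^2$, and (16) gives

$$\alpha\ge R\Big(1+\frac{2u}{1+z}\Big)^2.\tag{17}$$

Since $z\le\alpha u(1+u)$, this proves (iii).

With $s=\sqrt z$, (17) reads $\alpha u(1+u)\ge\big(s+2us/(1+s^2)\big)^2$. We have

$$s+\frac{2us}{1+s^2}-(1+u)=(s-1)\Big(1-\frac{u(s-1)}{1+s^2}\Big).$$

If $1<z\le1+1/u$, then $u(s-1)\le1$ and the right side is positive. This forces $\alpha>1+1/u$.

*(c) Suppose $z>1+1/u$,* that is, $R>1/u^2$. Take $t=1/u$ and write $\theta=\theta(R)$. Then $G_1=\theta/u^2$, $G_2=\theta^2/u^2$ and $R-G_1=R\theta/u$. So (16) gives

$$\alpha-1\ge\frac{uR}{\max(1,\theta)}=\min(uR,\,R+1/u)>1/u .$$

If $\alpha\le1+1/u$, only $z\le1$ is possible. Then $R\le R_{\rm ps}+o_P(1)$, and Theorem 1 gives (i). ∎

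### A.8. Proof of Theorem 4

The lower bound follows from Theorem 1 and $R\le n/p$.

We analyze the stated strategy without a floor, in coordinates where $\Sigma=I$. Let $J=n-n_0$. With probability tending to one,

$$cpI\preceq A_{n_0}\preceq CpI,\qquad |M_{n_0}|\le Cp,\qquad|\mu|\le C.$$

Condition on the parameter and an initial sample satisfying these bounds. Each later acceptance probability is at least $Q(\sqrt CK)\ge e^{-C'K^2}=p^{-o(1)}$. This gives the stream length and Assumption 1. It also gives $\max_{i>n_0}|v_i|^2\le Cp$ with probability tending to one, so the denominators in (13) are bounded.

The last $J$ samples have density at most $e^{C'JK^2}\le e^{C'pK}$ with respect to passive ones. Under passive sampling, a sum of at most $J$ of the vectors $v_i-\mu$ has norm above $\sqrt{Jp}+tp$ with probability at most $e^{-t^2pK/2}$. Taking $t$ to be a large constant gives $\max_{i\ge n_0}|M_i|\le Cp$ with probability tending to one.

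Fix $\varepsilon>0$, and suppose these events hold and $n-S_n\ge\varepsilon p$. Since $S_i$ is nondecreasing, for $n_0\le i\le n$ we have

$$\beta_i^{\mathsf T}M_i=i-S_i\ge\varepsilon p-J .$$

Hence $|\beta_i|\ge c\varepsilon$ for large $p$. Every point accepted after the initial sample then satisfies $|\beta_{i-1}^{\mathsf T}v_i|\ge cK\varepsilon$. By (13),

$$S_n\ge cJK^2\varepsilon^2\ge c'K\varepsilon^2p .$$

For large $p$ this contradicts $S_n\le n$. Therefore $R\to\alpha$ in probability, and Theorem 1(ii) completes the proof. ∎
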